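# $\mathcal L_2$ Estimation of Linear Plants from Sporadic Measurements: One Observer Is Nearly Optimal for Every Sampling Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers for sporadically measured plants are usually designed by choosing a point on a trade-off curve between the $\mathcal L_2$ gain and the largest admissible sampling interval. This paper shows that for linear plants no such choice is needed. The gain is measured from the initial error, the disturbance and the noise, with fixed positive definite weights and a prescribed exponential rate.

We construct one observer, made of $m+1$ Riccati filters coupled by an intersample injection, that uses no bound on the sampling intervals. On every sampling sequence and every horizon, its gain is either below an arbitrarily small preset level or within a factor $1+O(\log m/m)$ of the best gain of any causal estimator that knows the sequence in advance. The factor one is attained with unbounded memory, but in general by no linear observer of finite order. The finite-order guarantee extends to infinite-horizon output feedback of stabilizable and detectable linear plants with continuous actuation.

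For Lipschitz plants, the observer tracks the best level of a quadratic certificate with a fixed multiplier. For arbitrary plants, finitely many designs for different sampling bounds can be merged at the price of a factor $\sqrt e$. Examples with time-varying nonlinear outputs show that the linear results do not extend to all plants.

## I. Introduction

### A. Background

When a plant output travels over a shared network, or comes from a sensor that reports irregularly, the observer receives it at isolated and unpredictable instants. The usual response is to postulate a bound $T_2$ on the time between samples and to design for the worst sequence that respects it. The available methods fall into two groups.

The first group fixes the structure of the observer and certifies it by a Lyapunov or small-gain argument. It includes output predictors [2], emulation [3], sample-and-hold observers [4], observers with time-varying gains [5], and input-delay $\mathcal H_\infty$ designs [6]. Ferrante, Gouaisbaut, Sanfelice and Tarbouriech [1] unified several of these schemes through a designable intersample injection. Their matrix inequalities guarantee both a decay rate and an $\mathcal L_2$ gain. They produce a curve of certified gain against $T_2$, on which the designer selects one point. Similar curves are standard in networked control [7], and recent syntheses still start from a prescribed range of sampling intervals [8]. The selection matters. A design for a small $T_2$ loses its guarantee after one long gap, and a design for a large $T_2$ is certified only at the larger gain.

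The second group comes from $\mathcal H_\infty$ theory for linear plants. Given a sampling sequence and a level $\gamma$, a Riccati equation with jumps decides whether $\gamma$ is achievable and provides a filter [9]–[11]. This equation runs forward in time. However, $\gamma$ must be fixed at the start, and its best value depends on all future sampling times. The level is also fixed beforehand in [12], where it determines the admissible sampling intervals. Path-dependent levels for systems with finitely many modes are studied in [13], and the level is adapted online to meet constraints in [14]. Regret-optimal filters [15] compete with a noncausal estimator for a known system, and the filter bank of [16] addresses uncertain models. To our knowledge, none of these works gives one observer of finite order that is nearly optimal on every sampling sequence.

### B. Contribution

We ask whether the trade-off between gain and sampling bound is real, and obtain the following answers.

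- **Linear plants.** One finite-order observer, given no sampling bound, comes within any prescribed factor $\rho>1$ of the optimal gain on every sequence and every horizon, down to an arbitrarily small preset level (Theorem 2). The number of filters it needs depends only on $\rho$. In particular, it follows the whole optimal trade-off curve at once.
- **Exact optimality.** For linear plants, the factor one is attained with unbounded memory (Theorem 2). No linear observer of finite order attains it, even for an integrator (Proposition 2).
- **Control.** Under standard assumptions, the same finite-order guarantee holds for infinite-horizon output feedback of linear plants with continuous actuation (Theorem 3).
- **Nonlinear plants.** For Lipschitz plants, the guarantee holds relative to a quadratic certificate with a fixed multiplier (Theorem 1). For arbitrary plants, finitely many points of a trade-off curve are attained together within a factor $\sqrt e$ (Theorem 4).

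The observer keeps filters for higher levels on standby. An intersample injection makes each of them account for the errors of the estimate that was actually published. This lets the level be raised in small steps without paying again for past errors at each step.

Several ingredients are classical. Lemma 1 and the certainty-equivalence law of Section IV-A belong to the cost-to-come method [10]. The formula for the optimal gain on a known sequence is an instance of Arveson's distance formula [17]. For finite matrices, repeated use of Parrott's theorem [18] already gives completions that are optimal row by row. That is a discrete analogue of Theorem 2(ii), although it gives no recursion of bounded order. Geometric levels and the constant $e$ come from online bidding [19].

Section II states the problem and describes the observer, and Section III proves its guarantees. Section IV treats output feedback and general nonlinear plants. Section V gives three examples.

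**Notation:** For a symmetric matrix $P$, we write $|v|_P^2=v^\top Pv$, and $P\succ0$ ($P\succeq 0$) means that $P$ is positive definite (semidefinite). The set $\mathbb N$ contains zero, and $\inf\emptyset=\infty$. A signal updated at a sampling time takes its old value at that time, and the superscript $+$ marks its new value.

### C. Preliminaries on Sampling Sequences and Estimators

A *sampling sequence* $\sigma$ is a strictly increasing sequence $t_1<t_2<\cdots$ in $[0,\infty)$ that is finite or unbounded. For fixed $T_1>0$ and any $T_2\ge T_1$, let $\Sigma(T_2)$ be the set of infinite sequences with $t_1\le T_2$ and $T_1\le t_{k+1}-t_k\le T_2$. This is the class considered in [1].

An *estimator for $\sigma$* is any rule whose output at time $t$ is a function of $t$ and of the measurements $y_k$ with $t_k<t$, and is measurable in $t$. It may be nonlinear, may have unlimited memory, and may be built with knowledge of all of $\sigma$.

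An *observer* is a single such rule for all sequences, whose output at time $t$ depends only on $t$ and on the pairs $(t_k,y_k)$ with $t_k<t$.

## II. Problem Statement and Outline of the Observer

### A. System Description

Consider the plant

$$\dot z=Az+B\psi(Sz)+Nw,\qquad y_k=Cz(t_k)+\eta_k,\qquad p=C_pz. \tag{1}$$

Here $z\in\mathbb R^{n_z}$, the disturbance $w$ is locally square integrable, $\eta_k$ is the measurement noise, and $p$ is the signal to be estimated. The known function $\psi$ is Lipschitz with constant $\ell$. We call the plant *linear* if $B=0$ and $S=0$.

Fix a rate $\lambda\ge0$ and weights $R_0,R\succ0$. The initial estimate is zero, and the energy of the unknown quantities up to time $t$ is

$$\mathcal E(t)=|z(0)|_{R_0}^2+\int_0^te^{2\lambda s}|w|^2ds+\sum_{t_k<t}e^{2\lambda t_k}|\eta_k|_R^2. \tag{2}$$

The *gain on $[0,t]$* of an estimator with output $\hat p$ is the least $\gamma$ such that

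$$\int_0^te^{2\lambda s}|p-\hat p|^2ds\le\gamma^2\mathcal E(t)\quad\text{for all }z(0),\,w,\,\eta. \tag{3}$$

Its *gain* is the supremum of these numbers over $t$. Let $\gamma_*(\sigma,t)$ and $\gamma_*(\sigma)$ be the respective infima over all estimators for $\sigma$.

For $\lambda=0$, this is the ordinary $\mathcal L_2$ gain. For $\lambda>0$ and large enough weights, (3) is what one obtains by integrating the Lyapunov conditions of [1].

The convergence speed of a state estimate $\hat z$ is expressed by

$$e^{2\lambda t}|z(t)-\hat z(t)|^2\le\beta\,\mathcal E(t)\quad\text{for all }t,\,z(0),\,w,\,\eta. \tag{4}$$

If $\lambda>0$ and the sampling intervals are bounded below, (4) gives exponential input-to-state stability of the error with rate $\lambda$.

**Problem 1.** Given $\rho>1$ and $\gamma_0>0$, design a finite-dimensional observer with the following properties on every sampling sequence $\sigma$.

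- (P1) For every $t$, its gain on $[0,t]$ is at most $\max\{\gamma_0,\rho\,\gamma_*(\sigma,t)\}$.
- (P2) If some estimator for $\sigma$ satisfies (4), then so does the observer, possibly with a larger $\beta$.

### B. Outline of the Solution

Choose an integer $m\ge1$, numbers $q,\kappa\in(0,1)$, and a multiplier $\mu>0$. Put

$$\gamma_i=\gamma_0q^{-i/2},\qquad A_\lambda=A+\lambda I,\qquad F=\begin{pmatrix}N&\mu^{-1/2}B\end{pmatrix}.$$

For a linear plant, take $F=N$. The multiplier then plays no role.

Each index $i\in\mathbb N\cup\{\infty\}$ has a scalar weight $\theta_i(t)$, defined below, and a matrix $G_i=\mu\ell^2S^\top S+\theta_iC_p^\top C_p$. Filter $i$ starts from $\Pi_i(0)=R_0$ and $\xi_i(0)=0$. Between samples it obeys

$$\begin{aligned}\dot\Pi_i&=-\Pi_iA_\lambda-A_\lambda^\top\Pi_i-\Pi_iFF^\top\Pi_i-G_i,\\ \dot\xi_i&=A\xi_i+B\psi(S\hat z)+\Pi_i^{-1}G_i(\xi_i-\hat z),\end{aligned} \tag{5a}$$

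and at each $t_k$ it is updated by

$$\Pi_i^+=\Pi_i+C^\top RC,\qquad \xi_i^+=\xi_i+(\Pi_i^+)^{-1}C^\top R(y_k-C\xi_i). \tag{5b}$$

Set $b_j=0$ for $j\le0$, and define the switching times

$$b_{j+1}=\inf\{t\ge b_j:\ \Pi_j(t)-\kappa\Pi_\infty(t)\not\succ0\},\qquad j\in\mathbb N. \tag{6}$$

Filter $j$ is the *leader* on $[b_j,b_{j+1})$ and is discarded afterwards. The published estimates are $\hat z=\xi_j$ and $\hat p=C_p\hat z$, where $j$ is the current leader. The weights are $\theta_\infty\equiv0$ and

$$\theta_i(t)=\begin{cases}0,&t<a_i,\\ \gamma_i^{-2},&t\ge a_i,\end{cases}\qquad a_i=b_{i-m+1}. \tag{7}$$

Until its activation time $a_i$, filter $i$ coincides with filter $\infty$. Hence only $m+1$ filters are ever run: the leader $j$, the standby filters $j+1,\dots,j+m-1$, and filter $\infty$. At each switch, the leader is dropped and a copy of filter $\infty$ is activated.

**Remark 1.** The last term of (5a) is the intersample injection. It vanishes for the leader, which flows as a copy of the plant. The matrices $\Pi_i$ and the switching times depend only on past sampling times, so the observer is linear in the measurements when the plant is linear. Compared with [1], the costs are that $m+1$ Riccati equations are integrated online and that the estimate has jumps.

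## III. Analysis of the Observer and Main Results

### A. The Cost Computed by Each Filter

Let $f$, $r$ and $G\succeq0$ be piecewise continuous functions of time, and let the data $y_k$ be given. A *test trajectory* is a solution of $\dot x=Ax+f+Fd$ with $d$ square integrable. Its cost is

$$\mathcal J(t)=|x(0)|_{R_0}^2+\int_0^te^{2\lambda s}\big(|d|^2-|x-r|_G^2\big)ds+\sum_{t_k<t}e^{2\lambda t_k}|y_k-Cx(t_k)|_R^2 .$$

Let $(\Pi,\xi)$ be the filter (5) with $G$ in place of $G_i$ and with the flow $\dot\xi=A\xi+f+\Pi^{-1}G(\xi-r)$.

**Lemma 1.** *Suppose that $\Pi\succ0$ on $[0,t]$. Then, for every $v$,*

$$\min_{x(t)=v}\mathcal J(t)=e^{2\lambda t}|v-\xi(t)|^2_{\Pi(t)}+c(t). \tag{8}$$

*Here $c(0)=0$, the function $c$ satisfies $\dot c=-e^{2\lambda t}|\xi-r|_G^2$ between samples, and its jumps are nonnegative. If $f$, $r$ and all $y_k$ vanish, then (8) holds with $\xi=0$ and $c=0$ whenever $\Pi$ exists on $[0,t]$, whether or not it is definite.*

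*Proof.* Put $\varepsilon=x-\xi$. Between samples,

$$\begin{aligned}e^{-2\lambda s}\frac{d}{ds}\big(e^{2\lambda s}|\varepsilon|_\Pi^2\big)&=2\varepsilon^\top\Pi Fd-|F^\top\Pi\varepsilon|^2-|\varepsilon|_G^2-2\varepsilon^\top G(\xi-r)\\&=|d|^2-|x-r|_G^2+|\xi-r|_G^2-|d-F^\top\Pi\varepsilon|^2 .\end{aligned} \tag{9}$$

At $t_k$, the nonnegative quadratic function $v\mapsto|v-\xi|_\Pi^2+|y_k-Cv|_R^2$ equals $|v-\xi^+|^2_{\Pi^+}$ plus its minimum value. Let $c$ jump by $e^{2\lambda t_k}$ times that value. Integration gives

$$\mathcal J(t)=e^{2\lambda t}|\varepsilon(t)|_{\Pi(t)}^2+c(t)+\int_0^te^{2\lambda s}|d-F^\top\Pi\varepsilon|^2ds .$$

The integral vanishes for the trajectory obtained by solving backward from $x(t)=v$ with $d=F^\top\Pi\varepsilon$. This proves (8). If $f$, $r$ and the data vanish, the same computation with $\xi=0$ uses no inverse of $\Pi$. ∎

### B. A Guarantee for Lipschitz Plants

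For solutions of $\dot x=Ax+Fd$, define

$$\begin{aligned}I_\tau&=\int_0^\tau e^{2\lambda s}|C_px|^2ds,\\ J_\tau&=|x(0)|_{R_0}^2+\int_0^\tau e^{2\lambda s}\big(|d|^2-\mu\ell^2|Sx|^2\big)ds+\sum_{t_k<\tau}e^{2\lambda t_k}|Cx(t_k)|_R^2 .\end{aligned}$$

The last assertion of Lemma 1 gives

$$e^{2\lambda\tau}|v|^2_{\Pi_i(\tau)}=\min_{x(\tau)=v}\Big\{J_\tau-\int_0^\tau e^{2\lambda s}\theta_i|C_px|^2ds\Big\}. \tag{10}$$

**Definition 1.** The *certified level* $g(\sigma,t)$ is the infimum of the numbers $\gamma>0$ such that $I_\tau<\gamma^2J_\tau$ for all $\tau\in[0,t]$ and all solutions with $x(\tau)\ne0$.

**Theorem 1.** *Let*

$$\rho^2=\frac{1}{q\,(1-q^m)(1-\kappa)}. \tag{11}$$

*For every $\sigma$ and $t$ with $g(\sigma,t)<\infty$, the observer (5)–(7) is well defined on $[0,t]$ and switches finitely many times there. Its gain on $[0,t]$ is at most $\max\{\gamma_0,\rho\,g(\sigma,t)\}$. Moreover, $\Pi_\infty(t)\succ0$ and*

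$$\kappa\,e^{2\lambda t}|z(t)-\hat z(t)|^2_{\Pi_\infty(t)}\le\mathcal E(t). \tag{12}$$

*Proof.* We work on $[0,t]$ throughout.

*Step 1: the matrices stay positive definite.* We have $\dot\Pi_i\preceq-\Pi_iA_\lambda-A_\lambda^\top\Pi_i$, so $\Pi_i$ cannot escape to infinity while it is positive definite. Suppose that $\Pi_\infty$ first becomes singular at time $\tau$. Then (10) gives a solution with $x(\tau)\ne0$ and $J_\tau=0$, which contradicts $g(\sigma,t)<\infty$. Hence $\Pi_\infty\succ0$.

By (7), $\theta_i\le\theta_j$ pointwise whenever $i\ge j$. By (10), it follows that $\Pi_i\succeq\Pi_j$ as long as both exist.

The matrix $\Pi_j-\kappa\Pi_\infty$ is continuous between samples and increases by $(1-\kappa)C^\top RC$ at each sample. For $j=0$, it is positive definite at time $0$. By (6) and induction on $j$,

$$\Pi_i\succeq\Pi_j\succeq\kappa\Pi_\infty\succ0\quad\text{on }[b_j,b_{j+1}],\ \text{for all }i\ge j, \tag{13}$$

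and the infimum in (6) is attained whenever $b_{j+1}\le t$.

*Step 2: each switch certifies a lower bound.* Let $\tau=b_{j+1}\le t$. There is $v\neq0$ with $|v|^2_{\Pi_j(\tau)}\le\kappa|v|^2_{\Pi_\infty(\tau)}$. Let $x$ attain the minimum in (10) for this $v$ and for $i=j$. Using $\theta_j\le\gamma_j^{-2}$, and then (10) with $i=\infty$, we get

$$J_\tau-\gamma_j^{-2}I_\tau\le e^{2\lambda\tau}|v|^2_{\Pi_j(\tau)}\le\kappa e^{2\lambda\tau}|v|^2_{\Pi_\infty(\tau)}\le\kappa J_\tau .$$

Since $J_\tau>0$, Definition 1 yields

$$(1-\kappa)\gamma_j^2\le g(\sigma,t)^2. \tag{14}$$

Thus there are finitely many switches. Between switches and samples, the states $\xi_i$ of the running filters obey a globally Lipschitz differential equation. The observer is therefore well defined.

*Step 3: each new leader inherits a valid inequality.* Fix $z(0)$, $w$ and $\eta$. Apply Lemma 1 to filter $i$ with $G=G_i$, $f=B\psi(S\hat z)$ and $r=\hat z$. Denote the resulting cost and constant by $\mathcal J_i$ and $c_i$. By (8) and (13), $c_i$ is the minimum of $\mathcal J_i$ over all test trajectories.

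All filters share the same $f$, $r$ and data, and $G_{j+1}\preceq G_j$. Hence $\mathcal J_{j+1}\ge\mathcal J_j$ on every test trajectory, and

$$c_{j+1}(b_{j+1})\ge c_j(b_{j+1}).$$

While filter $j$ leads, we have $\xi_j=r$, so $c_j$ does not decrease. Since $c_0(0)=0$, induction gives $c_j\ge0$ on $[b_j,b_{j+1}]$.

The plant state $z$ is a test trajectory, with $d=(w,\sqrt\mu\,\zeta)$ and $\zeta=\psi(Sz)-\psi(S\hat z)$. The Lipschitz property gives $|\zeta|^2\le\ell^2|S(z-\hat z)|^2$. Therefore (8) implies, for $\tau\in[b_j,b_{j+1}]$,

$$e^{2\lambda\tau}|z(\tau)-\xi_j(\tau)|^2_{\Pi_j(\tau)}+\gamma_j^{-2}\int_{a_j}^\tau e^{2\lambda s}|p-\hat p|^2ds\le\mathcal E(\tau). \tag{15}$$

Together with (13), this proves (12).

*Step 4: summation.* Let $j$ be the leader at time $t$. If $j=0$, then (15) bounds the gain by $\gamma_0$.

Suppose that $j\ge1$. Since $a_i=b_{i-m+1}$, the interval $[0,t]$ is the union of $[a_j,t]$ and the intervals $[a_i,b_{i+1}]$ for the nonnegative indices $i=j-m,j-2m,\dots$. Apply (15) to each of these intervals. Since $\mathcal E$ is nondecreasing,

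$$\int_0^te^{2\lambda s}|p-\hat p|^2ds\le\gamma_j^2\,(1+q^m+q^{2m}+\cdots)\,\mathcal E(t)=\frac{\gamma_{j-1}^2}{q(1-q^m)}\,\mathcal E(t).$$

Inequality (14) for the index $j-1$ completes the proof. ∎

**Remark 2.** The choice $q=(m+1)^{-1/m}$ and $\kappa=1/(m+1)$ gives

$$\rho=\Big(1+\frac1m\Big)(m+1)^{1/(2m)}=1+O\Big(\frac{\log m}{m}\Big).$$

Two filters, with $m=1$ and $q=1/2$, already give $\rho=2/\sqrt{1-\kappa}$. The number of filters does not depend on the plant, on $\gamma_0$, or on the range of levels visited.

The next result compares the certified level with the conditions of [1]. Those conditions concern error dynamics with state $(\varepsilon,\tilde\theta)$ and the function

$$V=|\varepsilon|^2_{P_1}+e^{\delta\vartheta}|\tilde\theta|^2_{P_2},$$

where $P_1,P_2\succ0$, $\delta>0$, and $\vartheta\in[0,T_2]$ is the time to the next sample. The matrix inequalities of [1, Theorem 2] state that, between samples and for arbitrary inputs $w$ and $\zeta$,

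$$\dot V+2\lambda V+|C_p\varepsilon|^2\le\gamma^2|w|^2+\chi\big(|\zeta|^2-\ell^2|S\varepsilon|^2\big). \tag{16}$$

**Proposition 1.** *Suppose that these matrix inequalities hold, that $\mu=\chi/\gamma^2$, and that*

$$\gamma^2R\succeq e^{\delta T_2}P_2,\qquad \gamma^2R_0\succeq P_1+e^{\delta T_2}C^\top P_2C .$$

*Then $g(\sigma,t)\le\gamma$ and $\Pi_\infty(t)\succeq\gamma^{-2}P_1$ for all $\sigma\in\Sigma(T_2)$ and all $t$. In particular, the observer (5)–(7) satisfies (4) on $\Sigma(T_2)$.*

*Proof.* Let $\dot x=Ax+Fd$ with $d=(w,\sqrt\mu\,\zeta)$. The injection signal of [1] is $C\varepsilon-\tilde\theta$. It vanishes for $(\varepsilon,\tilde\theta)=(x,Cx)$, so this pair solves the error dynamics between samples. Along it, $V(0)\le\gamma^2|x(0)|^2_{R_0}$, and $V$ increases by at most $\gamma^2|Cx(t_k)|_R^2$ at $t_k$. Multiplying (16) by $e^{2\lambda s}$ and integrating gives

$$e^{2\lambda\tau}|x(\tau)|^2_{P_1}+I_\tau\le\gamma^2J_\tau .$$

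The claims follow from Definition 1, (10) and (12). ∎

### C. Optimality for Linear Plants

**Theorem 2.** *Let the plant be linear. Then $\gamma_*(\sigma,t)=g(\sigma,t)<\infty$ for all $\sigma$ and $t$, and the following hold.*

*(i) The observer (5)–(7) solves Problem 1 with $\rho$ given by (11). In (P2), the constant $\beta$ is replaced by $\beta/\kappa$. By Remark 2, Problem 1 is thus solvable for every $\rho>1$ and $\gamma_0>0$.*

*(ii) There is an observer of $p$, linear in the measurements and with unbounded memory, whose gain on $[0,t]$ equals $\gamma_*(\sigma,t)$ for all $\sigma$ and $t$.*

*Proof.* For $\tau$ in a bounded interval, $I_\tau$ is at most a constant times $|x(0)|^2+\int_0^\tau|d|^2$. Also, $J_\tau>0$ whenever $x(\tau)\neq0$. Hence $g(\sigma,t)<\infty$.

Consider any estimator for $\sigma$ with finite gain $\gamma$ on $[0,t]$. When all unknown quantities vanish, $\mathcal E=0$. The estimator therefore answers zero data with $\hat p=0$ almost everywhere.

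Given $\tau\le t$ and a solution of $\dot x=Ax+Nd$, take $z(0)=x(0)$. Before $\tau$, take $w=d$ and $\eta_k=-Cx(t_k)$. From $\tau$ on, take zero disturbance and zero noise. The data before $\tau$ vanish and $\mathcal E(t)=J_\tau$, so (3) gives $I_\tau\le\gamma^2J_\tau$. Thus $g\le\gamma_*$, and (P1) follows from Theorem 1. Letting $\rho\to1$ and $\gamma_0\to0$ in that theorem gives $\gamma_*\le g$.

If an estimator satisfies (4), the same zero-data argument gives $e^{2\lambda t}|x(t)|^2\le\beta J_t$. By (10), $\Pi_\infty(t)\succeq\beta^{-1}I$. Now (P2) follows from (12), and (i) is proved.

For (ii), take a sequence of observers (5)–(7), indexed by $n$, along which $\rho\to1$ and $\gamma_0\to0$. Fix a finite history $h=(t_1,\dots,t_k)$. From $t_k$ until the next sample, observer $n$ outputs $K_n^h(s)\,(y_1,\dots,y_k)$ for some matrix function $K_n^h$ on $(t_k,\infty)$. Apply (P1) to the finite sequence $h$ with $z\equiv0$ and arbitrary noise. This shows that $(K_n^h)_n$ is bounded in $L^2(t_k,T)$ for every $T$.

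Fix one free ultrafilter on $\mathbb N$. For each $h$, let $K^h$ be the weak limit of $K_n^h$ along it. These limits are consistent as $T$ varies. The functions $K^h$ define a linear observer, whose output is zero before the first sample. For any $\sigma$, $t$ and unknown quantities, its error is the weak limit in $L^2(0,t)$ of the errors of the observers in the sequence. Weak lower semicontinuity of the weighted norm gives (3) with $\gamma=\gamma_*(\sigma,t)$. ∎

Let $\gamma_{\rm opt}(T_2)$ be the infimum, over all observers, of the worst gain on $\Sigma(T_2)$. This is the best possible trade-off curve. Since $\gamma_*(\sigma,t)\le\gamma_{\rm opt}(T_2)$ for $\sigma\in\Sigma(T_2)$, Theorem 2 has the following consequence.

**Corollary 1.** *For a linear plant, the observer (5)–(7) has gain at most $\max\{\gamma_0,\rho\,\gamma_{\rm opt}(T_2)\}$ on $\Sigma(T_2)$, for all $T_1$ and $T_2$ simultaneously. The observer of Theorem 2(ii) attains the whole curve exactly.*

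**Remark 3.** The proofs of Theorem 1 and Theorem 2(i) do not use time invariance. The plant matrices may be piecewise continuous functions of time that are revealed only as they occur, and $C$ and $R$ may change from sample to sample. These results therefore also cover scheduled sensors, and switched or parameter-varying plants whose mode or parameter is measured.

We say that an observer which is linear in the measurements has *order at most $n$* if, at every time, its later output depends on the earlier measurements only through $n$ linear functions of them. These functions may depend arbitrarily on the past sampling times. The following result, proved in the Appendix, shows that a factor $\rho>1$ is unavoidable for such observers.

**Proposition 2.** *Let $\dot z=w$, $y_k=z(t_k)+\eta_k$ and $p=z\in\mathbb R$, with $\lambda=0$ and $R_0=R=1$. No linear observer of finite order has gain $\gamma_*(\sigma)$ on every sequence $\sigma$.*

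## IV. Output Feedback and General Nonlinear Plants

### A. Output Feedback

Consider the linear plant $\dot z=Az+B_uu+Nw$, measured as in (1), where $u$ may vary between samples. Assume that $(A_\lambda,B_u)$ is stabilizable and that $(A_\lambda,C_p)$ is detectable.

A *controller for $\sigma$* is defined like an estimator for $\sigma$, with a locally square integrable output $u$. Its gain is defined by (3), required for all $t$, with $|C_pz|^2+|u|^2$ in place of $|p-\hat p|^2$. Let $\gamma^{\rm c}_*(\sigma)$ be the infimal gain.

We use the following standard result [10, Ch. 4].

**Fact 1.** *The optimal state-feedback attenuation level $\gamma_{\rm sf}$ of $(A_\lambda,B_u,N,C_p)$ is finite. For $\gamma>\gamma_{\rm sf}$, the solution $X_\gamma(\cdot)$ of*

$$\dot X=A_\lambda^\top X+XA_\lambda+C_p^\top C_p-X(B_uB_u^\top-\gamma^{-2}NN^\top)X,\qquad X(0)=0,$$

*exists on $[0,\infty)$ and converges to an equilibrium $\bar X_\gamma\succeq0$, which is nonincreasing in $\gamma$.*

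Take $\gamma_0>\gamma_{\rm sf}$ and write $X_j=\bar X_{\gamma_j}$. Keep (5)–(7), with two changes. First, the filter states now flow according to

$$\dot\xi_i=A\xi_i+B_uu+\Pi_i^{-1}G_i\xi_i .$$

Second, the matrix tested in (6) is $\Delta_j=\Pi_j-\gamma_j^{-2}X_j-\kappa\Pi_\infty$. While filter $j$ leads, apply

$$u=-B_u^\top X_j\check z,\qquad \check z=(\Pi_j-\gamma_j^{-2}X_j)^{-1}\Pi_j\xi_j. \tag{17}$$

**Theorem 3.** *Under these assumptions, let $\sigma$ satisfy $\gamma^{\rm c}_*(\sigma)<\infty$. Then the controller (17) is well defined, switches finitely many times, and has gain at most $\max\{\gamma_0,\rho\,\gamma_*^{\rm c}(\sigma)\}$, with $\rho$ as in (11). Moreover, there is a constant $\beta$, depending on $\sigma$, such that $e^{2\lambda t}|z(t)|^2\le\beta\mathcal E(t)$ for all $t$.*

*Proof.* The matrices $\Delta_j$ are nondecreasing in $j$, and $\Delta_j(0)\succ0$ for large $j$. Let $j_0$ be the first such index. The earlier filters are discarded at time $0$. As in Step 1 of Theorem 1, we have $\Delta_j\succeq0$ on $[b_j,b_{j+1}]$ for $j\ge j_0$. Hence all the required inverses exist.

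Let $X$ denote either $\bar X_\gamma$ or $X_\gamma(T-s)$. Along $\dot x=Ax+B_uu+Nw$, completing squares gives

$$\begin{aligned}e^{-2\lambda s}\frac{d}{ds}\big(e^{2\lambda s}|x|_X^2\big)={}&\gamma^2|w|^2-|C_px|^2-|u|^2\\&+|u+B_u^\top Xx|^2-\gamma^2|w-\gamma^{-2}N^\top Xx|^2 .\end{aligned} \tag{18}$$

*Lower bound at a switch.* Let $\tau=b_{j+1}<\infty$, and take $v\ne0$ with $|v|^2_{\Delta_j(\tau)}\le0$. As in Step 2 of Theorem 1, there is a solution of $\dot x=Ax+Nd$ with $x(\tau)=v$ and

$$I_\tau+e^{2\lambda\tau}|v|^2_{X_j}\ge(1-\kappa)\gamma_j^2J_\tau>0 .$$

Any controller for $\sigma$ with finite gain answers zero data with $u=0$ almost everywhere. Apply $z(0)=x(0)$, together with $w=d$ and $\eta_k=-Cx(t_k)$ before $\tau$. Then $z=x$ on $[0,\tau]$ and $\mathcal E(\tau)=J_\tau$.

On $[\tau,T]$, apply zero noise and $w(s)=\gamma_j^{-2}N^\top X_{\gamma_j}(T-s)z(s)$. By (18), the weighted integral of $|C_pz|^2+|u|^2$ over $[\tau,T]$ is at least

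$$e^{2\lambda\tau}|v|^2_{X_{\gamma_j}(T-\tau)}+\gamma_j^2\big(\mathcal E(T)-\mathcal E(\tau)\big).$$

The integral over $[0,T]$ is therefore at least $(1-\kappa)\gamma_j^2\mathcal E(T)-o(1)$ as $T\to\infty$. Since $\mathcal E(T)\ge J_\tau>0$, we obtain

$$(1-\kappa)\gamma_j^2\le\gamma_*^{\rm c}(\sigma)^2. \tag{19}$$

In particular, there are finitely many switches.

*Upper bound.* Apply Lemma 1 with $G=G_j$, $f=B_uu$ and $r=0$, and define

$$U_j(t,v)=\min_{x(t)=v}\mathcal J_j(t)-\int_0^te^{2\lambda s}\theta_j|u|^2ds-\gamma_j^{-2}e^{2\lambda t}|v|^2_{X_j}.$$

While filter $j$ leads, $U_j(t,\cdot)$ is strictly convex with minimizer $\check z$. By (9) and (18), along any test trajectory and between samples,

$$e^{-2\lambda t}\frac{d}{dt}U_j(t,x)=|d-\gamma_j^{-2}N^\top X_jx|^2-|d-N^\top\Pi_j(x-\xi_j)|^2-\gamma_j^{-2}|u+B_u^\top X_jx|^2 .$$

At $x=\check z$, the gradient of $U_j(t,\cdot)$ vanishes. The right-hand side also vanishes there, by (17). Hence $\min_vU_j(t,v)$ is constant between samples. It does not decrease at a sample, where a nonnegative term is added to the cost.

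Since $\min_vU_{j_0}(0,v)=0$ and $U_{j+1}\ge U_j$, induction gives $U_j\ge0$ on $[b_j,b_{j+1}]$ for $j\ge j_0$. Evaluating along the plant trajectory yields

$$\int_{a_j}^\tau e^{2\lambda s}\big(|C_pz|^2+|u|^2\big)ds\le\gamma_j^2\mathcal E(\tau),\qquad\tau\in[b_j,b_{j+1}].$$

For $j<j_0$ this inequality is trivial. Step 4 of Theorem 1, with (19) in place of (14), now proves the gain bound.

Finally, choose $L$ such that $A_\lambda-LC_p$ is Hurwitz. Then $e^{\lambda t}z$ is the state of a stable linear system driven by $e^{\lambda t}(LC_pz+B_uu+Nw)$. The energy of this input on $[0,t]$ is at most a constant times $\mathcal E(t)$, which proves the last claim. ∎

### B. Merging Designs for General Nonlinear Plants

Theorem 1 uses one multiplier, whereas the points of a trade-off curve in [1] may use different ones. The next result covers that case and needs no model structure. It applies to any plant, any signal $p$, and any nonnegative nondecreasing energy $\mathcal E$, provided that $p$ and $\mathcal E$ on $[0,t]$ do not depend on the sampling times from $t$ on.

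**Theorem 4.** *Let $T_1\le h_1<\dots<h_n$ and $0<\bar\gamma_1\le\dots\le\bar\gamma_n$. Suppose that, for each $i$, an observer with output $\hat p_i$ has gain at most $\bar\gamma_i$ on $\Sigma(h_i)$. Then a convex combination of these outputs, with weights depending only on the longest gap so far, has gain at most $\sqrt e\,\bar\gamma_i$ on $\Sigma(h_i)$ for every $i$.*

*Proof.* Let $\nu(s)$ be the least index such that no gap in $[0,s]$, including the initial and the current one, is longer than $h_{\nu(s)}$. This index is nondecreasing in $s$. For $L\ge\bar\gamma_1^2$, let $\iota(L)$ be the largest index with $\bar\gamma^2_{\iota(L)}\le L$. Define

$$\hat p(s)=\int_{\bar\gamma^2_{\nu(s)}}^{e\bar\gamma^2_{\nu(s)}}\hat p_{\iota(L)}(s)\,\frac{dL}{L}.$$

The weights integrate to one.

Let $\sigma\in\Sigma(h_i)$, so that $\nu(s)\le i$ for all $s$. The set $D_L=\{s\le t:\bar\gamma^2_{\nu(s)}\le L\}$ is an initial interval, and $\nu(s)\le\iota(L)$ on it. For each $s\in D_L$, the sampling history before $s$ can therefore be continued to a sequence in $\Sigma(h_{\iota(L)})$. Hence the weighted squared error of $\hat p_{\iota(L)}$ on $D_L$ is at most $L\,\mathcal E(t)$. By Jensen's inequality and Tonelli's theorem,

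$$\int_0^te^{2\lambda s}|p-\hat p|^2ds\le\int_{\bar\gamma_1^2}^{e\bar\gamma_i^2}\int_{D_L}e^{2\lambda s}|p-\hat p_{\iota(L)}|^2ds\,\frac{dL}L\le e\,\bar\gamma_i^2\,\mathcal E(t).\qquad∎$$

## V. Examples

The first example illustrates the linear theory. The other two mark its limits. They have time-varying nonlinear outputs and exact measurements, so they lie in the setting of Theorem 4 but outside the class (1). Throughout, $\lambda=0$.

**Example 1.** Let $\dot z=0$, $y_k=z+\eta_k$ and $p=z\in\mathbb R$, with $R_0=R=1$. For an infinite sequence, Theorem 2 gives

$$\gamma_*(\sigma)^2=\sup_k\,t_k/k .$$

Suppose that all gaps equal one, except for a single gap of length $K$ after the $K$-th sample. Then $\gamma_*(\sigma)\le\sqrt2$. In contrast, no guarantee that uses only the bound $T_2=K$ can be smaller than $\sqrt K$. Optimality on each sequence is thus a much stronger requirement than optimality of the curve.

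Filter $\infty$ alone is the Kalman filter. After $k$ samples, its error is $(z-\eta_1-\dots-\eta_k)/(k+1)$. For $t_k=kh$, the sharp Hardy inequality shows that its gain is $2\sqrt h$, which is twice the optimum; compare [20].

**Example 2 (the trade-off can be real for nonlinear plants).** Let $z\in\mathbb R^2$ be constant, with $\mathcal E=|z|^2$, and let $T_1\le1$. A sample taken at a time $t\le2$ returns $|z|$, and a later sample returns $z$.

Let $(p_1,p_2)$ be a positively homogeneous Lipschitz map that sends the unit circle onto the boundary of the triangle with vertices $(-1,0)$ and $(1,\pm\sqrt2)$. The signal $p$ equals $p_1(z)$ on $(2,3]$, equals $p_2(z)$ on $(3,4]$, and vanishes elsewhere.

Answering zero until $z$ is revealed gives gain $1$ on $\Sigma(1)$. The triangle lies in the disc with center $(1/2,0)$ and radius $3/2$. Hence answering $|z|/2$ on $(2,3]$ and zero elsewhere, until $z$ is revealed, gives gain $3/2$ on $\Sigma(2)$.

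No observer achieves both gains. Take $|z|=1$ and samples at times $1$ and $2$. Gain $1$ on $\Sigma(1)$ requires $\int_2^3(1\pm\hat p)^2\le1$ for both signs, so $\hat p=0$ on $(2,3]$. If the next sample arrives at time $4$, the squared error is at least $3$ for one of the vertices $(1,\pm\sqrt2)$. The gain on $\Sigma(2)$ is then at least $\sqrt3>3/2$.

**Example 3 (no universal factor on individual sequences for nonlinear plants).** Let $z\in\mathbb R^K$ be constant, with $\mathcal E=|z|^2$. Put $\omega(z)=\min_i|z_i|$ and $p_i(z)=\omega(z)\operatorname{sign}z_i$. The signal $p$ equals $p_k(z)$ on $(2k-2,2k-1]$ for $k=1,\dots,K$, and vanishes elsewhere.

Consider sequences with a sample at time $0$ and, for each $k$, one sample at either $2k-\frac23$ or $2k-\frac13$. Every sample returns $\omega(z)$. A sample at $2k-\frac23$ also returns the vector $(p_1,\dots,p_K)$ if $z_k>0$, and the zero vector otherwise. A sample at $2k-\frac13$ does the same if $z_k<0$. All these maps are Lipschitz in $z$.

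An estimator that knows the sequence can guess, at stage $k$, the sign for which the next sample would return the zero vector. After its first mistake it learns every $p_i$. Its squared error is at most $4\omega^2$, so $\gamma_*(\sigma)\le2/\sqrt K$.

Now consider any observer. Draw $z$ uniformly from $\{-1,1\}^K$ and use the sequence that always returns the zero vector. At stage $k$, the past times and data are independent of $z_k$. The expected squared error is therefore at least $K=|z|^2$. On some sequence, the observer has gain at least $1$, which is at least $\sqrt K/2$ times the optimum.

## VI. Conclusion

For linear plants, prior knowledge of the sampling times does not improve the optimal $\mathcal L_2$ estimation gain. A bank of Riccati filters coupled by an intersample injection approaches the optimum on every sampling sequence, down to a preset level, and its size depends only on the desired accuracy. It also converges at the prescribed rate, in the sense of (4), whenever any estimator does. Under standard assumptions, the same construction solves the corresponding output-feedback problem. For nonlinear plants, the trade-off between gain and sampling bound can be real, but it costs at most a factor $\sqrt e$ over any finite set of designs.

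We have not shown that the rate $\log m/m$ or the constant $\sqrt e$ is sharp. It also remains open whether Problem 1 is solvable for all nonlinear plants of the form (1). For those plants, Theorem 1 compares the observer only with the certified level.

## Appendix

*Proof of Proposition 2.* On $H^1(0,\tau)$, define

$$\mathcal B_\tau(x,v)=x(0)v(0)+\int_0^\tau\dot x\dot v\,ds+\sum_{t_k<\tau}x(t_k)v(t_k),\qquad \Lambda(\tau)=\max_{x\ne0}\frac{\int_0^\tau x^2ds}{\mathcal B_\tau(x,x)} .$$

By Theorem 2, $\gamma_*(\sigma,t)^2=\sup_{\tau\le t}\Lambda(\tau)$. Call $\tau$ a *record* if $\Lambda(\tau)=\gamma_*(\sigma,\tau)^2$. This property depends only on the samples before $\tau$.

*Existence of records.* Let $\tau<\tau'$ lie after the last sample of a finite sequence. Extending functions by a constant, and using the bound $x(s)^2\le(1+\tau')\mathcal B_{\tau'}(x,x)$, we get

$$0\le\Lambda(\tau')-\Lambda(\tau)\le(\tau'-\tau)(1+\tau').$$

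Hence $\Lambda$ is continuous after the last sample. The choice $x\equiv1$ shows that it is unbounded. Every sufficiently large value of $\Lambda$ is therefore taken at a record.

*Eigenfunctions.* Let $\phi_\theta$ be the continuous function that satisfies $\ddot\phi=-\theta\phi$ between samples, with

$$\phi(0)=\dot\phi(0)=1,\qquad\dot\phi(t_k^+)=\dot\phi(t_k^-)+\phi(t_k).$$

It is an entire function of $\theta$. Integration by parts shows that any $\phi$ satisfying $\mathcal B_\tau(\phi,v)=\theta\int_0^\tau\phi v$ for all $v$ is a multiple of $\phi_\theta$. Since $H^1$ embeds compactly in $L^2$, these eigenfunctions are complete in $L^2(0,\tau)$. Their eigenvalues $\theta$ are positive.

For $\theta=1/\Lambda(\tau)$, both $\phi_\theta$ and $|\phi_\theta|$ attain the maximum defining $\Lambda(\tau)$. Hence $\phi_\theta\ge0$ on $[0,\tau]$. By uniqueness of solutions, $\phi_\theta$ vanishes on no subinterval.

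*An identity at records.* Suppose that a linear observer of order at most $n$ has gain $\gamma_*(\sigma)$ on every $\sigma$. Let $\tau$ be a record, and continue the history before $\tau$ with samples at $\tau,\tau+h,\tau+2h,\dots$. On an interval of length at most $h$ that starts at a sampling time $s$,

$$\int x^2\le2h\,x(s)^2+h^2\int\dot x^2 .$$

For small $h$, the continued sequence therefore has $\gamma_*^2=\Lambda(\tau)$. The output of the observer on $[0,\tau]$ does not depend on this continuation. Hence, with $\theta=1/\Lambda(\tau)$, the quadratic form

$$(x,y)\mapsto x(0)^2+\int_0^\tau\dot x^2ds+\sum_{t_k<\tau}\big(y_k-x(t_k)\big)^2-\theta\int_0^\tau\big(x-\hat p[y]\big)^2ds$$

is nonnegative, where $\hat p[y]$ is the response to the data $y$. The form vanishes at $(\phi_\theta,0)$, so its cross term between $(\phi_\theta,0)$ and $(0,y)$ is zero. That is, for all data $y$,

$$\sum_{t_k<\tau}y_k\phi_\theta(t_k)=\theta\int_0^\tau\hat p[y]\,\phi_\theta\,ds. \tag{20}$$

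*The contradiction.* Put $t_1=1$. For $k=1,\dots,n+1$, let $t_{k+1}>t_k$ be a record of the sequence $(t_1,\dots,t_k)$. Take samples only at $t_1,\dots,t_{n+1}$, and write $T=t_{n+2}$. Since the order is at most $n$, there is a nonzero $y\in\mathbb R^{n+1}$ such that $\hat p[y]=0$ after time $T$.

Applying (20) at the records beyond $T$ gives

$$\sum_{k=1}^{n+1}y_k\phi_\theta(t_k)=\theta\int_0^T\hat p[y]\,\phi_\theta\,ds \tag{21}$$

for all small $\theta>0$. Both sides are entire in $\theta$, so (21) holds for every $\theta$.

Define $\bar x\in H^1(0,T)$ by requiring $\mathcal B_T(\bar x,v)=\sum_ky_kv(t_k)$ for all $v$. When $\theta$ is an eigenvalue of $\mathcal B_T$, the left-hand side of (21) equals $\theta\int_0^T\bar x\phi_\theta$. By completeness of the eigenfunctions, $\hat p[y]=\bar x$ almost everywhere on $(0,T)$.

The function $\bar x$ is continuous and piecewise affine, and its slope jumps by $\bar x(t_k)-y_k$ at $t_k$. Let $i$ be the first index with $y_i\neq0$. By causality and linearity, $\bar x=0$ on $[0,t_i]$. Hence $\bar x(s)=-y_i(s-t_i)$ on $[t_i,t_{i+1}]$.

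Now apply (20) at the record $t_{i+1}$, with $\theta=1/\Lambda(t_{i+1})$, and divide by $y_i$. This gives

$$\phi_\theta(t_i)=-\theta\int_{t_i}^{t_{i+1}}(s-t_i)\,\phi_\theta(s)\,ds .$$

The left-hand side is nonnegative and the right-hand side is negative, which is a contradiction. ∎

## References

[1] F. Ferrante, F. Gouaisbaut, R. G. Sanfelice, and S. Tarbouriech. $\mathcal L_2$ state estimation with guaranteed convergence speed in the presence of sporadic measurements (extended version). arXiv:1811.01465, 2018.

[2] I. Karafyllis and C. Kravaris. From continuous-time design to sampled-data design of observers. *IEEE Trans. Automat. Control*, 54(9):2169–2174, 2009.

[3] R. Postoyan and D. Nešić. A framework for the observer design for networked control systems. *IEEE Trans. Automat. Control*, 57(5):1309–1314, 2012.

[4] T. Raff, M. Kögel, and F. Allgöwer. Observer with sample-and-hold updating for Lipschitz nonlinear systems with nonuniformly sampled measurements. In *Proc. American Control Conference*, pages 5254–5257, 2008.

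[5] A. Sferlazza, S. Tarbouriech, and L. Zaccarian. Time-varying sampled-data observer with asynchronous measurements. *IEEE Trans. Automat. Control*, 64(2):869–876, 2019.

[6] V. Suplin, E. Fridman, and U. Shaked. Sampled-data $\mathcal H_\infty$ control and filtering: Nonuniform uncertain sampling. *Automatica*, 43:1072–1083, 2007.

[7] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw, and D. Nešić. Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance. *IEEE Trans. Automat. Control*, 55(8):1781–1796, 2010.

[8] D. Schwarzmann and J. Lunze. Robust control design for LTI systems with sampling-time jitter. arXiv:2611.17046, 2026.

[9] W. Sun, K. M. Nagpal, and P. P. Khargonekar. $\mathcal H_\infty$ control and filtering for sampled-data systems. *IEEE Trans. Automat. Control*, 38(8):1162–1175, 1993.

[10] T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 2nd edition, 1995.

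[11] B. Hassibi, A. H. Sayed, and T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[12] L. Mirkin. Intermittent redesign of analog controllers via the Youla parameter. *IEEE Trans. Automat. Control*, 62(4):1838–1851, 2017.

[13] J.-W. Lee and G. E. Dullerud. Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems. *SIAM J. Control Optim.*, 45(4):1329–1358, 2006.

[14] H. Chen and C. W. Scherer. Moving horizon $\mathcal H_\infty$ control with performance adaptation for constrained linear systems. *Automatica*, 42(6):1033–1040, 2006.

[15] G. Goel and B. Hassibi. Regret-optimal estimation and control. arXiv:2106.12097, 2021.

[16] O. Kjellqvist and A. Rantzer. Minimax adaptive estimation for finite sets of linear systems. arXiv:2103.02479, 2021.

[17] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 20:208–233, 1975.

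[18] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30:311–328, 1978.

[19] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.

[20] B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. *IEEE Trans. Automat. Control*, 46(2):309–314, 2001.
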